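## TRADING TRANSPOSED FOR FORWARD PRODUCTS IN LARGE LINEAR SYSTEMS AND LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ have $n$ columns, nullity $o(n)$, and nonzero singular values in a known interval $[1,\kappa]$. We show that when $\theta n$ products with $A$ are allowed, $0<\theta<1$, the best worst-case convergence factor per product with $A^T$, over all randomized methods, is
$$\frac{\kappa^2-1}{\kappa^2+1+2\kappa/\sqrt{1-\theta}}.$$
Arithmetic is exact, only products are counted, and $n$ tends to infinity before the number of products with $A^T$ does. For singular matrices of arbitrary nullity, with $n$ replaced by the rank, a simple minimal residual method needs asymptotically at most twice the optimal number of products with $A^T$.

**Key words.** iterative method, singular matrix, least squares, transpose-free method, matrix-vector complexity, free probability

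**AMS subject classifications.** 65F10, 65F20, 68Q17, 46L54

**1. Introduction.** Iterative methods for the problem

$$(1.1)\qquad \min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{\ell\times n},\quad b\in\mathbb R^\ell,$$

learn about $A$ from *forward products* $v\mapsto Av$ and *transposed products* $u\mapsto A^Tu$. The second kind is often much harder to obtain. We allow $A$ to be singular and $Ax=b$ to be inconsistent. We assume that $x_*:=A^\dagger b\ne0$ and that the nonzero singular values of $A$ lie in $[1,\kappa]$. The error of $x$ is measured by

$$\varepsilon(x):=\|A(x-x_*)\|/\|Ax_*\|,$$

which is the relative residual when the system is consistent.

Two extreme strategies are classical. CGLS spends $q$ products of each kind and guarantees $\varepsilon(x)\le2((\kappa-1)/(\kappa+1))^q$, whereas $n$ forward products determine $A$ and make the transpose unnecessary. The breakdown-free GMRES method of Reichel and Ye [17] lies between these extremes. It accumulates forward products, and at a breakdown it enlarges the search space either by a random vector or by $A^Tr$, where $r$ is the residual. Its authors expect the second choice to reduce the residual quickly, but note that it requires the transpose. This raises the question of how many transposed products a given supply of forward products can replace.

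The known lower bounds concern the two extremes. Dereziński, Epperly, and Meyer [6] extend the deterministic theory of [14] by showing that randomized methods need $\Omega(\kappa\log(1/\varepsilon))$ products in total, with a constant within a factor four of CGLS; see also Shamir [18]. They also show that, without the transpose, constant accuracy takes $n/2$ products even for orthogonal matrices. Further bounds for transpose-free methods are given in [2, 11]. None of these results limits a method that combines $\theta n$ forward products with a few transposed ones. On the algorithmic side, randomized deflation, as in [1], derives its gains from decay of the spectrum, which we do not assume.

By a *method* we mean any measurable, possibly randomized, procedure that is given $b$ and chooses each product in the light of the earlier ones. Arithmetic is exact, and only products are counted. Define

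$$(1.2)\qquad \delta:=1-\theta,\qquad \rho:=\frac{\kappa^2-1}{\kappa^2+1+2\kappa/\sqrt\delta}.$$

**THEOREM 1.1.** *Let $\kappa>1$ and $0<\theta<1$. There are constants $c,C>0$, depending only on $\kappa$ and $\theta$, such that the following holds for every fixed $q\ge1$ as $n\to\infty$.*

(a) *There are random $n\times n$ matrices with all singular values in $[1,\kappa]$ on which, for $b=e_1$, every method that uses at most $\theta n+o(n)$ forward and $q$ transposed products has $\varepsilon(x)\ge c\rho^q$ with probability tending to one.*

(b) *There is a method, given $\kappa$, $\theta$, and $q$, that uses at most $\theta n$ forward and $q$ transposed products and has $\varepsilon(x)\le Cq^7\rho^q$ with probability tending to one. This holds for every sequence of problems (1.1) with nonzero singular values in $[1,\kappa]$ and $\dim\mathcal N(A)=o(n)$.*

Thus, in large dimensions, accuracy $\varepsilon$ costs

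$$\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(\log\log(1/\varepsilon))$$

transposed products. For large $\kappa$ the leading term is about $\frac12\kappa\sqrt{1-\theta}\,\log(1/\varepsilon)$. The factor $\rho$ decreases strictly from the CGLS factor to zero as $\theta$ goes from zero to one. Part (b) requires no knowledge of the null space and no condition on the index of $A$.

The obvious use of the two kinds of vectors in [17] is to minimize the residual over $\theta n$ random vectors and the successive vectors $A^Tr$. We find the exact worst-case factor of this method as well. It is never optimal, and for $\theta\le1/2$ it is no better than that of CGLS. However, the method applies to all singular matrices, and it loses at most a factor two in the number of transposed products.

Section 2 proves the lower bound. Section 3 constructs the optimal method and then treats the simpler one. Section 4 gives examples.

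We write $P_{\mathcal X}$ for the orthogonal projector onto $\mathcal X$ and $\operatorname{tr}$ for the trace divided by the dimension. Both bounds involve $\sigma:=(\delta+\theta\rho^2)^{1/2}$, which satisfies

$$(1.3)\qquad \sigma>\delta+\theta\rho,\qquad \sigma^2-\rho^2=\delta(1-\rho^2),\qquad \frac{(1+\rho)(\sigma+\rho)}{(1-\rho)(\sigma-\rho)}=\kappa^2.$$

The first relation follows from convexity, and the second is immediate. For the third, (1.2) shows that $y:=\kappa\sqrt\delta(1-\rho)$ is the positive root of $y^2-2\rho y=\delta(1-\rho^2)$. Hence $y=\sigma+\rho$, and the second relation gives the claim.

**2. Limits on the convergence factor.** We reduce the solution of a random linear system to a game about a hidden subspace. We then exhibit a quantity that a move of the game can shrink by at most the factor $\rho$. Revealing random rotations only as they are needed is a standard device [3, 6, 16, 18]. The resolvent $F$ below is modeled on the trace-free linear steps of orthogonal and vector approximate message passing [12, 16]. An optimality theorem for such iterations, for another problem and within a prescribed class of algorithms, is given in [7].

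**2.1. The random matrices.** Let

$$\lambda_\pm:=\frac{\sigma\mp\rho}{1\pm\rho},\qquad \nu_\pm:=\frac{(\sigma\pm\rho)(1+\sigma)}{2\sigma(1\pm\rho)}.$$

By (1.3), $\lambda_-/\lambda_+=\kappa^2$. Since $1+\lambda_\pm=(1+\sigma)/(1\pm\rho)$, we have

$$(2.1)\qquad \sum_\pm\frac{\nu_\pm}{1+\lambda_\pm}=1,\qquad \sum_\pm\frac{\nu_\pm\lambda_\pm}{1+\lambda_\pm}=\frac\delta\sigma,\qquad \sum_\pm\frac{\nu_\pm\lambda_\pm}{(1+\lambda_\pm)^2}=\frac{\delta(1-\rho^2)}{\sigma(1+\sigma)}.$$

In particular, $\nu:=\nu_++\nu_-=1+\delta/\sigma$.

Let $H_0\in\mathbb R^{N\times N}$ be diagonal, with $\lfloor\nu_\pm n\rfloor$ entries equal to $\lambda_\pm$. Let $\mathcal S\subset\mathbb R^N$ be a uniformly distributed subspace of dimension $n$, and put $\mathcal U:=H_0^{-1/2}\mathcal S$. Given $\mathcal S$, let $W$ and $U$ be independent, uniformly distributed isometries of $\mathbb R^n$ onto $\mathcal S$ and $\mathcal U$, respectively. The matrices of Theorem 1.1(a) are

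$$(2.2)\qquad A:=\lambda_-^{1/2}\,U^TH_0^{-1/2}W.$$

Their singular values lie in $[1,\kappa]$, because $A^TA=\lambda_-W^TH_0^{-1}W$.

We now describe the game. Let $m=\theta n+o(n)$ exceed the permitted number of forward products, and let $j:=q+1$. Let $G=[g_1,\dots,g_j]\in\mathbb R^{N\times j}$ be independent of $\mathcal S$, with independent centered normal entries of variance $1/n$. A player is given $m$ independent standard Gaussian vectors of $\mathcal S$, the matrix $G$, and

$$\Gamma:=G^T(I-P_{\mathcal U})G.$$

The player then asks $q$ adaptively chosen *questions* $u\in\mathbb R^N$ and receives the *answers* $P_{\mathcal S}u$. Let $\mathcal K_+$ be the span of the $m$ Gaussian vectors and the answers, and let $\mathcal K_-$ be the span of the vectors $u-P_{\mathcal S}u$.

**LEMMA 2.1.** *A player can simulate any method of Theorem 1.1(a) on the matrix (2.2), in such a way that*

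$$\varepsilon(x)\ge\lambda_-^{-1/2}\,\|g_1\|^{-1}\operatorname{dist}(H_0^{1/2}P_{\mathcal U}g_1,\mathcal K_+).$$

*Proof.* Condition on $\mathcal S$. A uniformly distributed isometry that has been revealed on an adaptively chosen subspace remains uniformly distributed between the orthogonal complements of that subspace and of its image. We may therefore construct $W$ and $U$ while the method runs, by the following rules.

- To define $W$ on a unit vector orthogonal to its current domain, orthonormalize the next unused Gaussian vector of $\mathcal S$ against its current range.
- To extend $U$, do the same with the next unused vector $P_{\mathcal U}g_i$. We begin with $Ub=P_{\mathcal U}g_1/\|P_{\mathcal U}g_1\|$.
- To apply $W^T$ or $U^T$ to a unit vector of $\mathcal S$ or $\mathcal U$ orthogonal to the current range, draw a uniformly distributed unit vector orthogonal to the current domain.

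The player records each value of $U$ as $P_{\mathcal U}\hat u$, where $\hat u=Gy+H_0^{-1/2}w$ with known $y\in\mathbb R^j$ and $w\in\mathcal K_+$. The inner product of two such values is $\hat u^T\hat u'-y^T\Gamma y'$, and the rules need only inner products.

A forward product uses at most one Gaussian vector of $\mathcal S$ and no question. A transposed product uses at most one column of $G$ and one question, since $Uu=P_{\mathcal U}\hat u$ implies $A^Tu=\lambda_-^{1/2}W^TP_{\mathcal S}H_0^{-1/2}\hat u$. At the end we evaluate $Wx$, which therefore lies in $\mathcal K_+$. The lemma follows from $\varepsilon(x)=\|Ub-\lambda_-^{1/2}H_0^{-1/2}Wx\|$. $\square$

**2.2. The effect of one question.** We call $\pi=(\mathcal K_+,\mathcal K_-)$ a *position* and write $\mathcal E:=(\mathcal K_+\oplus\mathcal K_-)^\perp$. Let $\mathbb P_\pi$ be the uniform distribution on the $n$-dimensional subspaces that contain $\mathcal K_+$ and are orthogonal to $\mathcal K_-$. Only the component of a question in $\mathcal E$ is informative, so we take questions to be unit vectors of $\mathcal E$.

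Write $Y_0:=H_0^{1/2}G=\xi_0+H_0\eta_0$, where the columns of $\xi_0:=H_0^{1/2}P_{\mathcal U}G$ lie in $\mathcal S$ and those of $\eta_0$ lie in $\mathcal S^\perp$. Then $\Gamma=Y_0^T\eta_0$. Let the indices 1 and 2 denote the blocks of $H_0$ and $Y_0$ that belong to $\mathcal E$ and $\mathcal K_-$, and put

$$H:=H_{11}-H_{12}H_{22}^{-1}H_{21},\qquad Y:=Y_1-H_{12}H_{22}^{-1}Y_2.$$

With $\xi:=P_{\mathcal E}\xi_0$ and $\eta:=P_{\mathcal E}\eta_0$, block elimination gives

$$(2.3)\qquad Y=\xi+H\eta,\qquad \Gamma=Y_2^TH_{22}^{-1}Y_2+Y^T\eta.$$

The spectrum of $H$ lies in $[\lambda_+,\lambda_-]$, and the distance in Lemma 2.1 equals $\|\xi e_1\|$. The elimination can be carried out one question at a time. Define

$$F:=\delta(H+\delta I)^{-1},\qquad \alpha:=\sigma/(1+\sigma).$$

**LEMMA 2.2.** *With probability tending to one, the following holds in the initial position. The singular values of $Y$ lie between two positive constants that depend only on $\kappa$ and $\theta$, and*

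$$(2.4)\qquad \frac{\dim(\mathcal S\cap\mathcal E)}{\dim\mathcal E}=\alpha+o(1),\quad \operatorname{tr}F=\alpha+o(1),\quad \operatorname{tr}(F-\alpha I)^2=\rho^2\alpha(1-\alpha)+o(1).$$

*Proof.* Initially $\mathcal K_-=\{0\}$, and $\mathcal E$ is a uniformly distributed subspace, independent of $G$, with $\dim\mathcal E/n\to\nu-\theta=\delta/\alpha$. This gives the first relation and, by the law of large numbers, the claim about $Y=P_{\mathcal E}H_0^{1/2}G$.

The matrix $H$ is the compression of $H_0$ to $\mathcal E$. For $t>0$, let $\chi_0(t)$ and $\chi(t)$ be the limits of $n^{-1}\operatorname{trace}H_0(H_0+tI)^{-1}$ and $n^{-1}\operatorname{trace}H(H+tI)^{-1}$. By asymptotic freeness [5], $H$ has a limiting spectral distribution in probability. The $S$-transform is multiplicative [20], and for a projector of trace $p$ it equals $(1+y)/(p+y)$. In our notation this says that

$$\chi\Big(t\,\frac{\nu-\theta-\chi_0(t)}{\nu-\chi_0(t)}\Big)=\chi_0(t)\qquad\text{whenever }\chi_0(t)<\nu-\theta.$$

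At $t=1$, (2.1) gives $\chi(\delta)=\delta/\sigma$, so $\operatorname{tr}(I-F)\to1-\alpha$. Differentiation at $t=1$ gives

$$\frac1{-\delta\chi'(\delta)}=\frac1{-\chi_0'(1)}+\frac1\delta-1=\frac{\sigma(1+\sigma)}{\delta(1-\rho^2)}+\frac\theta\delta=\frac{1+\sigma}{\delta(1-\rho^2)}.$$

Since $n^{-1}\operatorname{trace}F(I-F)\to-\delta\chi'(\delta)$, we obtain $\operatorname{tr}F(I-F)\to(1-\rho^2)\alpha(1-\alpha)$, which is equivalent to the last relation. $\square$

From now on we fix $G$ and an initial position with these properties. A question changes $H$ only by a compression of codimension two and a modification of rank one. Therefore (2.4) persists for any bounded number of questions.

Write the answer to $u$ as

$$P_{\mathcal S}u=au+sv,\qquad s:=\sqrt{a(1-a)},\qquad \|v\|=1,\quad v\perp u.$$

We call the answer *regular* if each of the following numbers is less than $n^{-1/4}$:

$$(2.5)\qquad \Big|a-\frac{\dim(\mathcal S\cap\mathcal E)}{\dim\mathcal E}\Big|,\qquad |v^TFv-\operatorname{tr}F|,\qquad |v^TF^2v-\operatorname{tr}F^2|,\qquad \|P_{\mathcal X}v\|.$$

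Here $\mathcal X$ is spanned by $Fu$ and the columns of $FY$ and $F^2Y$. Primes will mark quantities in the position after the answer.

**LEMMA 2.3.** *If the answer is regular, then $\|F'Y'y\|\ge(\rho-o(1))\|FYy\|$, uniformly in $u$ and in $y\in\mathbb R^j$.*

*Proof.* The answer adjoins $e_+:=\sqrt a\,u+\sqrt{1-a}\,v$ to $\mathcal K_+$ and $e_-:=\sqrt{1-a}\,u-\sqrt a\,v$ to $\mathcal K_-$. Let $\phi:=FYy$ and $\phi':=F'Y'y$. By the elimination formulas, $(H+\delta I)\phi'-\delta Yy$ is a linear combination of $e_+$ and $He_-$. Multiplication by $(H+\delta I)^{-1}$ shows that

$$\phi'=\phi-c_+Fe_+-c_-(I-F)e_-$$

for some scalars $c_\pm$. With $c_+e_+-c_-e_-=:t_1u+t_2v$, this becomes

$$\phi'=\phi-(F-aI)(t_1u+t_2v)-\big((2a-1)t_1+st_2\big)u-st_1v.$$

By regularity and (2.4), the condition $v^T\phi'=0$ gives $t_1=o(\|\phi\|+|t_2|)$. The condition $u^T\phi'=0$ then gives $t_2=u^T\phi/s+o(\|\phi\|)$. Hence

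$$\phi'=\big(\phi-(u^T\phi)u\big)-\frac{u^T\phi}{s}(F-aI)v+o(\|\phi\|).$$

The two main terms have inner product $o(\|\phi\|^2)$, and $\|(F-aI)v\|^2/s^2=\rho^2+o(1)$. It follows that

$$\|\phi'\|^2=\|\phi\|^2-(1-\rho^2)(u^T\phi)^2+o(\|\phi\|^2),$$

which proves the lemma. $\square$

**2.3. The information in $\Gamma$.** Without $\Gamma$, the conditional distribution of $\mathcal S$ would be $\mathbb P_\pi$, and regularity would follow from concentration of measure. Since the player knows the entries of $\Gamma$ exactly, a further argument is needed. Constants in the next lemma may depend on $q$.

**LEMMA 2.4.** *The probability that the first $q+1$ answers are all regular tends to one, uniformly over all players.*

*Proof.* Consider a position $\pi$ reached by at most $q+1$ regular answers. By Lemma 2.3, the singular values of $Y$ lie between positive constants. Put

$$\mathcal T:=H^{1/2}(\mathcal S^\perp\cap\mathcal E),\qquad k:=\dim\mathcal T,\qquad d:=\dim\mathcal E.$$

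Let $H^{-1/2}Y=Q\Lambda$ be a thin QR factorization. By (2.3), $\Gamma$ equals a matrix determined by $\pi$ plus $\Lambda^TB\Lambda$, where $B:=Q^TP_{\mathcal T}Q$.

We first disintegrate $\mathbb P_\pi$ with respect to $\Gamma$. Relative to the uniform distribution, $\mathcal T$ has a density proportional to $\det(X^TH^{-1}X)^{-d/2}$, where $X$ is an orthonormal basis of $\mathcal T$; see [4]. Under the uniform distribution, $B$ has the matrix beta density, proportional to

$$\det(B)^{(k-j-1)/2}\det(I-B)^{(d-k-j-1)/2},\qquad 0\prec B\prec I,$$

and we may take

$$X=[\,QB^{1/2}+O_1(I-B)^{1/2},\ O_2\,].$$

Here $[O_1,O_2]$ is a uniformly distributed $k$-frame in $\mathcal E\ominus\mathcal R(Q)$, independent of $B$. These formulas give $\mathbb P_\pi=\int\mathbb P_{\pi,\gamma}\,d\gamma$, where $\gamma$ runs over the symmetric $j\times j$ matrices. The finite measure $\mathbb P_{\pi,\gamma}$ is carried by $\{\Gamma=\gamma\}$ and depends weakly continuously on $\gamma$.

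Keep $O_1,O_2$ fixed and replace $B$ by $(1-n^{-2})B+n^{-2}\tilde B$, with any $0\prec\tilde B\prec I$. The beta density falls by at most a constant factor. The basis $X$ changes by a matrix of rank at most $j$ and norm at most $2/n$. Therefore $\det(X^TH^{-1}X)^{-d/2}$ changes by a bounded factor, and $P_{\mathcal S}$ moves by at most $C/n$. The new values of $\gamma$ fill a set of volume at least $cn^{-j(j+1)}$. Integrating over them, we obtain for every $\gamma$ and every Borel set $\mathcal B$ of subspaces

$$(2.6)\qquad \mathbb P_{\pi,\gamma}(\mathcal B)\le Cn^{j(j+1)}\,\mathbb P_\pi(\mathcal B^+),$$

where $\mathcal B^+$ is the $C/n$-neighborhood of $\mathcal B$.

Fix a question $u$, and let $\mathcal B$ be the event that its answer is irregular. On $\mathcal B^+$, one of the numbers (2.5) is at least $n^{-1/4}/2$. Under $\mathbb P_\pi$, $a$ is beta distributed and $v$ is uniform on the unit sphere of $\mathcal E\ominus\operatorname{span}\{u\}$. Concentration on the sphere [13] and (2.6) give

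$$(2.7)\qquad \mathbb P_{\pi,\gamma}(\text{irregular})\le Cn^{j(j+1)}e^{-c\sqrt n}\qquad\text{for all }u\text{ and }\gamma.$$

Next, if $\pi$ was reached by at most $q$ answers, then for every $u$ and every $\gamma$,

$$(2.8)\qquad \mathbf 1_{\rm regular}\,\mathbb P_{\pi,\gamma}=\mathbb E_\pi\big[\mathbf 1_{\rm regular}\,\mathbb P_{\pi',\gamma}\big].$$

To see this, replace the indicator by a continuous function of the answer that vanishes on irregular answers. Under $\mathbb P_\pi$, the distribution of $\mathcal S$ given the answer is $\mathbb P_{\pi'}$. Hence both sides disintegrate the same measure, and they agree for almost every $\gamma$. Both are weakly continuous in $\gamma$, the right-hand side by (2.6) and dominated convergence, so they agree for every $\gamma$. The regular answers form an open set, and monotone convergence yields (2.8).

Finally, fix the private randomness of the player and a value $\gamma$ of $\Gamma$. Repeated use of (2.8) shows that the $\mathbb P_{\pi_0,\gamma}$-measure of the event that answer $i$ is the first irregular one is bounded by the right-hand side of (2.7). Here $\pi_0$ is the initial position. Sum over $i$ and integrate over the bounded range of $\Gamma$. $\square$

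*Proof of Theorem 1.1(a).* After $q$ questions, let $y:=Ye_1$, and let the player ask the additional question $u:=H^{-1}y/\|H^{-1}y\|$. By Lemma 2.4 we may assume that all answers are regular. Lemmas 2.2 and 2.3 give $\|y\|\ge\|Fy\|\ge c\rho^q$ for large $n$, with $c$ independent of $q$. By (2.3), $P_{\mathcal S}H^{-1}y=P_{\mathcal S}H^{-1}\xi e_1$. Therefore

$$\|\xi e_1\|\ge\kappa^{-2}\|P_{\mathcal S}u\|\,\|y\|=\kappa^{-2}(\sqrt\alpha+o(1))\|y\|.$$

Since $\|g_1\|^2\to\nu$ in probability, Lemma 2.1 completes the proof. $\square$

Bordering (2.2) by zero rows and columns extends the bound to singular and rectangular matrices of rank $n$ and any size.

**3. A method with the optimal factor.** Put $\omega:=\kappa^2-1$ and $T:=(A^TA-I)/\omega$. Let $V$ have about $\theta n$ orthonormal columns, and let $\Pi:=VV^T$. Once $AV$ is known, $\Pi A^T=V(AV)^T$ is known too. Thus $\Pi T$ can be applied without a transposed product, although $T$ cannot.

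We embed the normal equations in a family of systems that depends analytically on a parameter $\zeta$. At $\zeta=0$ the system involves only $\Pi$ and $\Pi T$, and at $\zeta=\rho$ it reduces to the normal equations. Each Taylor coefficient of the solution then costs one transposed product. The factor $\rho$ results if the family is invertible on nearly all of the unit disk. For $\Pi=0$, this is the derivation of semi-iterative methods by summability [15]. The new step is to find a family that works for every spectrum.

**3.1. The limiting problem.** Let $\mu$ be a probability measure with support $[0,1]$. In this subsection $T$ and $\Pi$ denote free elements of a reduced free product $C^*$-algebra with trace $\tau$; see [20]. The element $T$ is self-adjoint with distribution $\mu$, and $\Pi$ is a projector with $\tau(\Pi)=\theta$. We write $\|X\|_2^2:=\tau(X^*X)$. The element

$$Z:=1-\Pi/\theta$$

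has $\tau(Z)=0$ and $\|Z\|_2^2=\delta/\theta$. Constants depend only on $\kappa$ and $\theta$, and in particular not on $\mu$.

The first lemma is a known inequality of Haagerup type; cf. [10].

**LEMMA 3.1.** *If $Y$ is a continuous function of $T$ with $\tau(Y)=0$, then for $k\ge1$,*

$$\|(ZY)^k\|\le(4k+1)\|Z\|\,\|Y\|\,(\|Z\|_2\|Y\|_2)^{k-1}.$$

*Proof.* In $L^2(\tau)$, let $P_Y$ and $P_Z$ project onto the closed spans of the alternating products of centered elements that begin with a function of $T$ and of $\Pi$, respectively. For $X\in\{Y,Z\}$, freeness gives $X=X^++X^0+X^-$, where

$$X^+:=P_XX(1-P_X),\qquad X^0:=P_XXP_X,\qquad X^-:=(1-P_X)XP_X,$$

and $\|X^\pm\|\le\|X\|_2$. Since $P_YP_Z=0$, a factor of type $0$ or $-$ can be followed only by one of type $-$. The expansion of $(ZY)^k$ thus has at most $4k+1$ nonzero terms, each with at most one factor of type $0$. $\square$

For $|\zeta|<1$, define

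$$(3.1)\qquad h(\zeta):=\frac{1+\zeta}{1-\zeta}\cdot\frac{\sigma+\theta\rho+\delta\zeta}{\sigma-\theta\rho-\delta\zeta},\qquad \psi(\zeta):=\frac{1-\rho\zeta}{(1-\zeta)(\sigma-\theta\rho-\delta\zeta)},$$

and $z:=h-1$. Then $z(0)=2\theta\rho\psi(0)>0$, and $z(\rho)=\omega$ by (1.3).

The first factor of $h$ has positive real part. By (1.3), the second stays in a compact subset of the open right half-plane. For each $\zeta$, the numbers $1+zt$, $0\le t\le1$, therefore lie in a sector whose opening is bounded by a constant less than $\pi$. Consequently

$$K:=(1+zT)^{-1},\qquad f:=\tau(TK)/\tau(K),\qquad Y:=(f-T)K$$

are analytic in the unit disk, with $|\tau(K)|\ge c\,\tau(|K|)$ and

$$(3.2)\qquad \tau(Y)=0,\qquad |f|\le C,\qquad |z|+|\psi|+\|K\|+\|Y\|\le C/(1-|\zeta|).$$

The following estimate, which holds for all $\mu$ with the same constant, is the reason for the choice (3.1).

**LEMMA 3.2.** *For $0<s<1$, the mean of $4\theta\delta\|\psi Y\|_2^2$ over the circle $|\zeta|=s$ is at most one.*

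*Proof.* Taking the trace of $(1+zT)Y=f-T$ gives $z\tau(TY)=f-\tau(T)$. Multiplying the same equation by $\bar zY^*$ and taking the trace gives

$$\bar z\|Y\|_2^2+|z|^2\tau(Y^*TY)=\tau(T)-\bar f.$$

Hence $\|Y\|_2^2\operatorname{Im}h=-\operatorname{Im}f$. Expanding (3.1) and using $\sigma^2=\delta+\theta\rho^2$, we find

$$\frac{\operatorname{Im}h}{\operatorname{Im}\zeta}=\frac{2\theta\delta|\zeta-\rho|^2+2\delta(1+\sigma)(1-|\zeta|^2)}{|1-\zeta|^2\,|\sigma-\theta\rho-\delta\zeta|^2}\ge2\theta\delta|\psi|^2.$$

The inequality holds because $|1-\rho\zeta|^2=|\zeta-\rho|^2+(1-\rho^2)(1-|\zeta|^2)$. Thus

$$4\theta\delta\|\psi Y\|_2^2\le-2\operatorname{Im}f/\operatorname{Im}\zeta.$$

The Taylor coefficients of $f$ are real, and the mean of $\sin kt/\sin t$ is one for odd $k$ and zero for even $k$. The mean of the right-hand side is therefore $(f(-s)-f(s))/s$. For real $\zeta$, $K$ is positive, so that $0\le f\le1$. The mean in the lemma is hence at most $1/s$. It is nondecreasing in $s$ by Parseval's identity, and the claim follows on letting $s\to1$. $\square$

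**THEOREM 3.3.** *Let $q\ge1$ and $s:=1-(1-\rho)/(2q)$. There is a function $\beta$ with real Taylor coefficients, analytic for $|\zeta|<s$ and continuous for $|\zeta|\le s$, such that $\beta(0)=z(0)$, $\beta(\rho)=0$, and $|\beta|\le Cq^{3/2}$. Moreover,*

$$(3.3)\qquad L:=E+DT,\qquad\text{where}\quad E:=1+\beta fZ,\quad D:=z-\beta Z,$$

*is invertible for $|\zeta|\le s$, and $\|L^{-1}\|\le Cq^{11/2}$.*

*Proof.* Put $\eta:=1-(\rho+s)/(1+\rho s)\ge c/q$. Let $g$ be the outer function in $|\zeta|<s$ with $g(0)>0$ and

$$|g|^2=4\theta\delta\|\psi Y\|_2^2+\eta\qquad\text{on }|\zeta|=s.$$

The boundary data are smooth and invariant under conjugation. Hence $g$ is continuous on the closed disk and has real coefficients. We have $|g|^2\ge\eta$, and $g(0)^2\le1+\eta$ by Lemma 3.2. Define

$$\beta(\zeta):=2\theta\,\frac{\rho-\zeta}{1-\rho\zeta}\,\psi(\zeta)\,\frac{g(0)}{g(\zeta)}.$$

This function has the stated values and, by (3.2), the stated bound. On $|\zeta|=s$,

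$$\|Z\|_2\|\beta Y\|_2\le(1-\eta)\sqrt{1+\eta}\le1-\eta/2.$$

The maximum principle extends this inequality to the disk.

We now use a factorization of the kind introduced by Haagerup [9] for sums of free elements:

$$L=1+zT+\beta Z(f-T)=(1+\beta ZY)(1+zT).$$

By Lemma 3.1, the Neumann series for $(1+\beta ZY)^{-1}$ converges, with norm at most $1+C\eta^{-2}\|\beta Y\|\le Cq^{9/2}$. Together with $\|K\|\le Cq$, this proves the theorem. $\square$

Let $R:=L^{-1}D(1+\omega T)/\omega$, and denote Taylor coefficients at zero by subscripts. We have $R(\rho)=1$, and $\|R\|\le Cq^7$ for $|\zeta|\le s$. Since $s^q\ge1/2$ and $s-\rho\ge(1-\rho)/2$, Cauchy's estimates give

$$(3.4)\qquad \Big\|1-\sum_{k=0}^q\rho^kR_k\Big\|\le Cq^7\rho^q.$$

The condition $\beta(0)=z(0)$ yields $D_0=z_0\Pi/\theta$ and $L_0=a+\Pi X$, where $a:=1+z_0f_0\ge1$ and $X:=z_0(T-f_0)/\theta$. With the self-adjoint element $J:=a+\Pi X\Pi$,

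$$L_0^{-1}=a^{-1}(1-J^{-1}\Pi X).$$

Because $J\Pi=L_0\Pi$ and $J(1-\Pi)=a(1-\Pi)$, Theorem 3.3 confines the spectrum of $J$ to a compact subset of $\mathbb R\setminus\{0\}$ that is independent of $\mu$. By the Weierstrass theorem, there is a real polynomial $p$, also independent of $\mu$, for which

$$(3.5)\qquad M:=a^{-1}(1-p(J)\Pi X)$$

is as close to $L_0^{-1}$ as we please.

The $R_k$ are obtained by comparing coefficients in $LR=D(1+\omega T)/\omega$. This is a finite recursion whose data are bounded independently of $\mu$. We may therefore fix $p$ so that (3.4) remains true for all $\mu$, with $2C$ in place of $C$, when $M$ replaces $L_0^{-1}$ in the recursion.

**3.2. The algorithm.** We return to matrices. The measure $\mu$ determines the scalars in $E_k$, $D_k$, and $M$, and these expressions are evaluated at $T=(A^TA-I)/\omega$ and $\Pi=VV^T$.

ALGORITHM 1.

1. **Input:** $b$, $\kappa$, $\theta$, $q$.
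2. Draw a uniformly distributed $V$ with $\lfloor\theta n\rfloor-2q-1$ orthonormal columns, and compute $AV$.
3. Estimate the leading moments of $T$ from $V^TTV$, and choose $\mu$ to fit them.
4. Form $E_0,\dots,E_q$, $D_0,\dots,D_q$, and $M$ from (3.3) and (3.5).
5. $x_0:=MD_0A^Tb/\omega$.
6. **for** $k:=1,\dots,q$
7. $\qquad$ **if** $k=1$ **then** $y_0:=(A^T(Ax_0-b)-x_0)/\omega$ **else** $y_{k-1}:=Tx_{k-1}$;
8. $\qquad x_k:=-M\sum_{i=0}^{k-1}(E_{k-i}x_i+D_{k-i}y_i)$.
9. **endfor**
10. $x:=\sum_{k=0}^q\rho^kx_k$.

Two comments complete the description.

- The matrices $E_k$ and $D_k$ are combinations of $I$ and $\Pi$, and $D_0$ is a multiple of $\Pi$. An application of $M$ costs one forward product. Transposed products occur only in line 7, once per step. The totals are at most $\theta n$ forward and $q$ transposed products.
- Line 3 is specified in the proof below. The number of moments depends only on $\kappa$, $\theta$, and $q$.

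The solution $x_*$ may be concentrated on a few eigenvectors of $T$, so convergence of traces is not enough for the analysis. We need the following form of asymptotic freeness. Here $\mathbf m(\mu)$ and $\mathbf m(T):=(\operatorname{tr}T,\dots,\operatorname{tr}T^d)$ denote vectors of the first $d$ moments.

**LEMMA 3.4.** *For each word $w$ of length at most $d$ in two letters, there is a real polynomial $\Phi_w(t;\mathbf m)$ with the following properties.*

(i) *In the setting of section 3.1, $\tau(T^kw(T,\Pi))=\int t^k\Phi_w(t;\mathbf m(\mu))\,d\mu(t)$ for all $\mu$ and all $k\ge0$.*

(ii) *Let $T_n$ be symmetric $n\times n$ matrices of bounded norm, let $v_n$ be unit vectors, and let $\Pi_n$ be uniformly distributed projectors of rank $\theta n+o(n)$. Then, in probability,*

$$v_n^T\big(w(T_n,\Pi_n)-\Phi_w(T_n;\mathbf m(T_n))\big)v_n\to0.$$

*Proof.* Let $T_n=\operatorname{diag}(t_1,\dots,t_n)$. By invariance under signed permutations, $\mathbb E\,w(T_n,\Pi_n)$ is diagonal, and its $i$th entry is a polynomial of degree at most $d$ that is symmetric in the $t_l$, $l\neq i$. Expressing it in power sums gives

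$$\mathbb E\,w(T_n,\Pi_n)=\Phi_n(T_n;\mathbf m(T_n))$$

with a polynomial $\Phi_n$ of degree at most $d$. By orthogonal invariance this holds for all symmetric $T_n$.

The moment vectors of measures with support $[0,1]$ contain an open set. Hence the functionals $\Phi\mapsto\int t^k\Phi(t;\mathbf m(\mu))\,d\mu$ separate the polynomials of degree at most $d$, and finitely many of them form a basis of the dual space. Approximate each measure involved by spectral distributions of $n\times n$ matrices. The resulting functionals converge to that basis. By asymptotic freeness [5], their values at $\Phi_n$ converge to $\tau(T^kw)$. Thus $\Phi_n$ converges coefficientwise to a polynomial $\Phi_w$, and the same approximation for arbitrary $\mu$ and $k$ gives (i).

Finally, $v_n^Tw(T_n,\Pi_n)v_n$ is a Lipschitz function of the underlying rotation, with a constant independent of $n$. Concentration on the special orthogonal group [13] gives (ii). $\square$

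*Proof of Theorem 1.1(b).* Since $A^Tb=(I+\omega T)x_*$, Algorithm 1 yields $x-x_*=\Delta_\mu(T,\Pi)x_*$. Here $\Delta_\mu$ is a real noncommutative polynomial whose degree and coefficients are bounded independently of $\mu$. Write

$$\Delta_\mu^*(1+\omega T)\Delta_\mu=\sum_wc_w(\mu)\,w,\qquad \Phi^\mu:=\sum_wc_w(\mu)\,\Phi_w,$$

and let $d$ bound the lengths of the words. In the algebra of section 3.1, $\|\Delta_\mu\|\le Cq^7\rho^q$ by the choice of $p$. Lemma 3.4(i) therefore gives

$$\int u(t)^2\,\Phi^\mu(t;\mathbf m(\mu))\,d\mu\le(\kappa Cq^7\rho^q)^2\int u(t)^2\,d\mu$$

for every real polynomial $u$. Since $\mu$ has full support,

$$(3.6)\qquad \Phi^\mu(t;\mathbf m(\mu))\le(\kappa Cq^7\rho^q)^2,\qquad 0\le t\le1.$$

We now specify line 3. By asymptotic freeness, the computable number $\operatorname{tr}(\Pi T\Pi)^k$ equals $\theta^k\operatorname{tr}T^k$ plus a fixed polynomial in the lower moments, up to an error that tends to zero in probability. Solving these triangular equations gives a consistent estimate of $\mathbf m(T)$. Take a finite set of measures with support $[0,1]$ whose moment vectors form a $1/n$-net of those of all probability measures on $[0,1]$. Let $\mu$ be a member that is closest to the estimate. All but $o(n)$ eigenvalues of $T$ lie in $[0,1]$, and the others equal $-1/\omega$. Therefore $\mathbf m(\mu)-\mathbf m(T)\to0$ in probability.

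Normalize so that $\|x_*\|=1$. Lemma 3.4(ii) applies to each of the finitely many words, and the $c_w(\mu)$ are bounded. Hence, although $\mu$ depends on $V$,

$$\|A(x-x_*)\|^2=x_*^T\,\Phi^\mu(T;\mathbf m(\mu))\,x_*+o(1)$$

in probability. The vector $x_*$ is orthogonal to $\mathcal N(A)$, so only eigenvalues in $[0,1]$ contribute. The result follows from (3.6) and $\|Ax_*\|\ge1$. $\square$

**3.3. Singular matrices of arbitrary nullity.** We finish with the method built directly from the two kinds of vectors in [17]. In this subsection $A$ may have any size, and $n$ denotes its rank. Let $\mathcal V_0$ be spanned by $\lfloor\theta n\rfloor$ independent standard Gaussian vectors, and define

$$(3.7)\qquad x_k\in\operatorname*{argmin}_{x\in\mathcal V_k}\|b-Ax\|,\qquad \mathcal V_{k+1}:=\mathcal V_k+\operatorname{span}\{A^T(b-Ax_k)\}.$$

The iterate $x_k$ costs $\lfloor\theta n\rfloor+k$ forward and $k$ transposed products, and $\kappa$ need not be known. Let $c_\theta:=1$ for $\theta\le1/2$ and $c_\theta:=2\sqrt{\theta\delta}$ otherwise. Define $\hat\kappa>1$ and $\hat\rho$ by

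$$\hat\kappa-\hat\kappa^{-1}=c_\theta(\kappa-\kappa^{-1}),\qquad \hat\rho:=\frac{\hat\kappa-1}{\hat\kappa+1}.$$

**THEOREM 3.5.** *Let $A$ have rank $n$ and nonzero singular values in $[1,\kappa]$, and let $\eta>0$. With probability tending to one as $n\to\infty$, the iterates (3.7) satisfy $\varepsilon(x_k)\le2(\hat\rho+\eta)^k$ for all $k$. No smaller number than $\hat\rho$ has this property for all $A$ and $b$. Moreover,*

$$(3.8)\qquad \hat\rho^{\,2}<\rho<\hat\rho.$$

*Proof.* Let $B$ be the compression of $AA^T$ to $\mathcal W:=\mathcal R(A)\ominus A\mathcal V_0$. The vector $r_k:=A(x_*-x_k)$ lies in $\mathcal W$ and has minimal norm in $r_0+B\operatorname{span}\{r_0,\dots,r_{k-1}\}$. Since $B$ is positive definite, the $r_k$ are the MINRES residuals for $B$. By the Chebyshev bound, it suffices to show that $\operatorname{cond}(B)\le\hat\kappa^2+o(1)$.

The matrix $A^T$ maps $\mathcal W$ onto $\mathcal P:=\mathcal R(A^T)\cap\mathcal V_0^\perp$, which is a uniformly distributed subspace of codimension $\lfloor\theta n\rfloor$ in $\mathcal R(A^T)$. The eigenvalues of $B^{-1}$ are those of the compression of $(A^TA)^\dagger$ to $\mathcal P$. On $\mathcal R(A^T)$, write $\kappa^2(A^TA)^\dagger=I+\omega S$ with $0\preceq S\preceq I$.

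For unit vectors $v$, put $\varphi(v):=\arcsin\|S^{1/2}v\|$. Let $\varphi_1$ and $\varphi_2$ be the maximum and minimum of $\varphi$ on $\mathcal P$, and let $p_i:=\cos^2\varphi_i+\kappa^2\sin^2\varphi_i$. Then $\operatorname{cond}(B)=p_1/p_2$, and the Cauchy–Schwarz inequality gives

$$(3.9)\qquad \frac{p_1-p_2}{\sqrt{p_1p_2}}=\frac{\omega\sin(\varphi_1+\varphi_2)\sin(\varphi_1-\varphi_2)}{\sqrt{p_1p_2}}\le(\kappa-\kappa^{-1})\sin(\varphi_1-\varphi_2),$$

with equality when $\tan\varphi_1\tan\varphi_2=\kappa^{-2}$. This proves the bound for $\theta\le1/2$.

Let $\theta>1/2$ and $\vartheta:=\arccos\sqrt\theta$. The function $\varphi$ is 1-Lipschitz in the geodesic distance, because $v^Tv'\le\cos(\varphi(v)-\varphi(v'))$. For small $t>0$, let $\Omega$ be the set where $\varphi$ differs from its median by at least $\vartheta+2t$. By concentration, a random unit vector has distance at least $\vartheta+t$ from $\Omega$ with probability tending to one. The Gaussian width of $\Omega$ is therefore at most $(\cos(\vartheta+t)+o(1))\sqrt n$.

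Gordon's theorem [8] states that a uniformly distributed subspace of codimension $m\to\infty$ misses a closed subset of the sphere of width at most $(1-c)\sqrt m$ with probability tending to one. Thus $\mathcal P$ misses $\Omega$, and $\varphi_1-\varphi_2\le2\vartheta+o(1)$. Since $\sin2\vartheta=c_\theta$, the bound follows from (3.9).

For sharpness we use Wachter's law [21]. The compression of a projector of relative rank $\sin^2\varphi_0$ to a random subspace of relative dimension $\sin^2\vartheta$, where $\vartheta\le\varphi_0\le\pi/2-\vartheta$, has a limiting spectral density that is positive precisely between $\sin^2(\varphi_0-\vartheta)$ and $\sin^2(\varphi_0+\vartheta)$.

For $\theta>1/2$, let $S$ be such a projector, with $\varphi_0\pm\vartheta$ giving equality in (3.9). For $\theta\le1/2$, put $d:=n-\lfloor\theta n\rfloor$, and let $S$ be the compression of a projector of rank $d$ in $\mathbb R^{2d}$ to a random $n$-dimensional subspace. Its compression to $\mathcal P$ then has a positive limiting density on $(0,1)$.

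In both cases the limiting spectral distribution $\mu_B$ of $B$ has a positive density on an interval whose endpoints have ratio $\hat\kappa^2$. For Gaussian $b$, $\varepsilon(x_k)^2$ tends to $\delta\min\int u^2\,d\mu_B$, where the minimum is over polynomials of degree at most $k$ with $u(0)=1$. For such measures, the $2k$th root of this minimum tends to the Chebyshev factor of the interval [19], which is $\hat\rho$.

Finally, let $w:=\delta^{-1/2}$ and $\Sigma:=(\kappa-\kappa^{-1})/2$. Direct computation gives

$$\Sigma\sinh\log\frac1{\hat\rho}=\frac1{c_\theta}\in\Big[\frac w2,\frac{w+1}2\Big],\qquad \Sigma\sinh\log\frac1\rho=w-\frac{w^2-1}{2w+\kappa+\kappa^{-1}}\in\Big(\frac{w+1}2,\,w\Big).$$

These inclusions and $2\sinh t\le\sinh2t$ imply (3.8). $\square$

By Theorems 1.1(a) and 3.5, the optimal factor for singular matrices of unrestricted nullity lies in $[\rho,\hat\rho]$. We have not determined it exactly.

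**4. Examples.** The numbers below are evaluations of the formulas above, and no computations with Algorithm 1 are reported. The algorithm stores about $\theta n$ vectors and their images, and we make no claim about its running time or its behavior in floating-point arithmetic.

*Example 4.1.* Let $\kappa=10$, for which the CGLS factor is $0.818$.

| $\theta$ | 0.36 | 0.50 | 0.75 | 0.96 |
|---|---|---|---|---|
| optimal factor $\rho$ | 0.786 | 0.766 | 0.702 | 0.493 |
| factor $\hat\rho$ of (3.7) | 0.818 | 0.818 | 0.794 | 0.610 |

The first two columns show that forward products can be useful even where the minimal residual method (3.7) gains nothing from them in its worst-case factor.

*Example 4.2.* As $\kappa\to\infty$, we have $\log(1/\rho)\sim2/(\kappa\sqrt\delta)$ and $\log(1/\hat\rho)\sim2/(c_\theta\kappa)$. Halving the number of transposed products used by CGLS therefore takes about $3n/4$ forward products in the worst case. For $\theta\ge1/2$, the method (3.7) uses about $2\sqrt\theta$ times the optimal number of transposed products. The exponent two in (3.8) thus cannot be lowered.

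*Example 4.3.* Reichel and Ye [17, Examples 2.1 and 2.2] turn an overdetermined problem of full column rank into a singular square system by appending zero columns. The null space is then known and can be discarded. Theorem 1.1 applies, with $n$ equal to the number of original columns, and gives the optimal factor for this class of problems.
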